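# The predictions of a topic model for 0–1 data

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the noisy-or topic model for 0–1 data, every pair of attributes has lift at least 1. We ask whether this prediction can be completed to a finite list of polynomial tests that characterizes the model when the number of topics is unknown. For $n\ge3$ attributes and topic probabilities at most $\sigma$, such a list exists if and only if $\sigma\le\sigma_n$ or $\sigma=1$, where $\sigma_n\sim2^{1-n}$ is explicit. For $\sigma=1$ the reason is that the number of topics saturates: every model is exactly equivalent to one with $2^{O(n^2)}$ topics, and $2^{n-1}-1$ topics can be necessary. In the intermediate range, a fixed set of attributes can identify models with arbitrarily many topics. With $O(1/\sigma)$ attributes, frequencies and lifts already do so.

## 1 Introduction

A common explanation of a 0–1 dataset is that each row is the union of the attributes generated by several independent *topics*. A document contains the words of the subjects it treats, and a patient shows the symptoms of several diseases. Before estimating the topics, one would like to know whether any explanation of this kind fits the data. At that stage the number of topics is unknown.

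Seppänen, Bingham and Mannila [1] study such a model, which goes back to [2] and is also known as the two-layer noisy-or network. They note that it forces
$$\mathrm{lift}(A,B)=\frac{P(A,B)}{P(A)P(B)}\ge1,$$
and they suggest using this to check the fit. They also argue that realistic topics have small probabilities. Together, these remarks raise a question. *Given an upper bound on the topic probabilities, but none on the number of topics, can the lift test be completed to a finite list of tests?*

In this paper we answer the question for every bound. A finite list of polynomial tests exists when the bound is below an explicit threshold and when there is no bound at all, and in no other case. The main step is that every topic model is equivalent to one whose number of topics depends only on the number of attributes.

Most work on noisy-or networks concerns recovery. Halpern and Sontag [3], Jernite et al. [4] and Arora et al. [5] give algorithms under structural or probabilistic assumptions, and Lin and Xu [6] characterize identifiability in Boolean factor models. Buhai et al. [7, Appendix H] show by example that two copies of a topic cannot be replaced by one copy with another probability. We show that sufficiently many copies can always be replaced by fewer, different topics.

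A fixed network with finitely many hidden states has a finite polynomial description, by quantifier elimination; see Geiger and Meek [8]. This says nothing about a union over all numbers of topics. Rosset et al. [9] bound the number of hidden states in a fixed network by convexity, but topics cannot be taken with fractional weights. For restricted Boltzmann machines, $2^{n-1}-1$ hidden units suffice to approximate every distribution [10]. That route is closed as well, since topic models are not universal.

The closest work is that of Forsström, Gantert and Steif [11] on Poisson representable processes. In our terms these are the models in which an active topic generates all its attributes with certainty. They characterize these models by the signs of the coefficients $\lambda_T$ used below, and they relate the representability of mixtures of two product distributions to zeros of polylogarithms. Our threshold is such a zero, and Proposition 1 is an adaptation of their observations. Our contribution concerns what happens above the threshold.

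Section 2 defines the model and states the main theorem. Section 3 bounds the number of topics, and Section 4 treats the intermediate range. Section 5 lists open problems.

## 2 Topic Models

Let $U$ be a set of $n\ge3$ attributes. We identify a data vector $\boldsymbol x$ with the set of its attributes of value 1. A *topic* is a pair $(s,q)\in[0,1]\times[0,1]^U$. It is active with probability $s$, and when active it generates each attribute $A$ independently with probability $q_A$. A *topic model* is a finite list of independent topics, and $\boldsymbol x$ is the union of what they generate. A topic is *null* if $s=0$ or $q=0$, and *noiseless* if $q\in\{0,1\}^U$. Its *support* is $\{A:q_A>0\}$.

By inclusion–exclusion, the distribution of $\boldsymbol x$ is linearly equivalent to the vector of *absence probabilities*
$$Z(S)=P(\boldsymbol x\cap S=\emptyset)=\prod_i\Big(1-s_i+s_i\prod_{A\in S}(1-q_{i,A})\Big),\qquad\emptyset\ne S\subseteq U.$$
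Two models are *equivalent* if they have the same $Z$. For $0<\sigma\le1$, let $\mathcal M_k(\sigma)$ be the set of vectors $Z$ of $k$-topic models with all $s_i\le\sigma$. These sets are compact, and they increase with $k$ because null topics are allowed. Put $\mathcal M(\sigma)=\bigcup_k\mathcal M_k(\sigma)$.

A set is *semialgebraic* if membership in it is determined by the signs of finitely many real polynomials. Our question is whether $\mathcal M(\sigma)$ is semialgebraic. We use the standard facts on images and dimensions of such sets [12, Chapter 2].

To define the threshold, let $h(z)=\log(1+e^z)$. With $p=e^z/(1+e^z)$ we have $h^{(m)}(z)=\kappa_m(p)$, where
$$\kappa_1(p)=p,\qquad\kappa_{m+1}(p)=p(1-p)\kappa_m'(p).$$
These are the cumulants of a Bernoulli variable. For $m\ge2$, let $\sigma_m$ be the smallest positive zero of $\kappa_m$. By induction and Rolle's theorem, $\kappa_m$ has $m$ simple zeros in $[0,1]$, it is positive on $(0,\sigma_m)$, and $\sigma_{m+1}<\sigma_m$. For example, $\sigma_3=1/2$ and $\sigma_4=(3-\sqrt3)/6$. For $z<0$ we have
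$$h^{(m)}(z)=\sum_{j\ge1}(-1)^{j-1}j^{m-1}e^{jz}.\tag{1}$$
If $e^z=c\,2^{1-m}$, this gives $e^{-z}h^{(m)}(z)\to1-c$ as $m\to\infty$, uniformly for $0<c\le2$. Hence $\sigma_m\sim2^{1-m}$.

**Theorem 1.** *The set $\mathcal M(\sigma)$ is semialgebraic if and only if $\sigma\le\sigma_n$ or $\sigma=1$. The same holds for its closure.*

The proof is completed in Section 4. We begin with the lowest range. If $Z(U)>0$, write $F=-\log Z$ and
$$\lambda_T=\sum_{X\subseteq T}(-1)^{|T\setminus X|}\log P(\boldsymbol x\subseteq X),\qquad\emptyset\ne T\subseteq U.$$
Both $F$ and $\lambda$ are additive over topics. Möbius inversion gives $F=\sum_T\lambda_Tu_T$, where $u_T(S)$ is 1 if $S\cap T\ne\emptyset$ and 0 otherwise. A noiseless topic with support $T$ has $F=-\log(1-s)\,u_T$. Thus *every nonnegative combination of the $u_T$ is generated by finitely many topics with $s\le\sigma$*, whatever $\sigma$ is.

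We write $w(X)=\sum_{A\in X}w_A$, $w^X=\prod_{A\in X}w_A$ and $\Delta_ag(y)=g(y+a)-g(y)$. We often use the fact that $\Delta_{a_1}\cdots\Delta_{a_m}g(y)$ equals $a_1\cdots a_m$ times a weighted average of $g^{(m)}$ over the interval spanned by the points involved.

Consider one topic with $0<s<1$. Let $Y=\{A:q_A=1\}$ be its *sure* attributes and $G=\{A:0<q_A<1\}$ its *noisy* attributes. Put $w_A=-\log(1-q_A)$ for $A\in G$, and $b=\log\frac s{1-s}-w(G)$. Then
$$\log P(\boldsymbol x\subseteq X)=\log(1-s)+\mathbf 1[Y\subseteq X]\;h\big(b+w(X\cap G)\big).\tag{2}$$
So $\lambda_T=0$ unless $T=Y\cup T'$ with $T'\subseteq G$, and
$$\lambda_{Y\cup T'}=w^{T'}\times\big(\text{an average of }h^{(|T'|)}\text{ over }[b,\,b+w(T')]\big).\tag{3}$$
This is positive if $|T'|\le2$. A topic with $s=1$ and $Z(U)>0$ has $Y=\emptyset$, and its only nonzero coefficients are $\lambda_{\{A\}}=w_A$ for $A\in G$.

**Proposition 1.** *If $\sigma\le\sigma_n$, then $\mathcal M(\sigma)$ consists of the distributions with $Z(U)>0$ and all $\lambda_T\ge0$, and so it is semialgebraic. If $\sigma>\sigma_n$, then some topic with $s<\sigma$ has $\lambda_U<0$.*

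*Proof.* On the interval in (3) we have $p\le s$. Hence all coefficients of a topic with $s\le\sigma_n$ are nonnegative. The converse was noted above. After exponentiation, each condition $\lambda_T\ge0$ compares two monomials.

If $\sigma>\sigma_n$, take $s$ slightly above $\sigma_n$, so that $\kappa_n(s)<0$. Take all $q_A$ positive and small, and apply (3). ☐

Lifts alone see none of this. The following construction is essentially that of Park et al. [13].

**Proposition 2.** *For every $\sigma$, any numbers $L_{AB}=L_{BA}\ge1$ $(A\ne B)$ are the lifts of a member of $\mathcal M(\sigma)$.*

*Proof.* Put $\lambda_{\{A,B\}}=\log\big(1+(L_{AB}-1)\epsilon^2/(1-\epsilon)^2\big)$ and $\lambda_{\{A\}}=-\log(1-\epsilon)-\sum_{B\ne A}\lambda_{\{A,B\}}$, with all other coefficients zero. For small $\epsilon>0$ these are nonnegative. They give $P(A)=\epsilon$ and $P(A,B)=L_{AB}\epsilon^2$. ☐

## 3 Using Fewer Topics

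We now turn to $\sigma=1$.

**Theorem 2.** *There is an integer $K$ such that every topic model on $n$ attributes is equivalent to a $K$-topic model. The least such integer satisfies*
$$2^{n-1}-1\le K(n)\le2^{O(n^2)}.$$

We first bound the number of distinct topics and then their multiplicities. The first step is in the spirit of Timofte's degree principle for symmetric polynomials [14], and it works for every $\sigma$.

**Proposition 3.** *Let $d=2^n-1$ and $D=(6d(n+3))^{n+1}$. Every member of $\mathcal M_k(\sigma)$ is generated by $k$ topics with $s_i\le\sigma$, of which at most $D$ are distinct.*

*Proof.* We may assume $k\ge d$. Partition the box $\Omega=[0,\sigma]\times[0,1]^U$ into its $3^{n+1}$ relatively open faces. Write $Z_S(p)$ for the absence probabilities of a topic $p\in\Omega$. For a face $E$, let $E^+$ be the part where all $Z_S>0$. For a polynomial $g$ and a vector $y\in\mathbb R^d$, let $\mathrm{Crit}(E,g,y)$ be the set of critical points of $g-\sum_Sy_S\log Z_S$ restricted to $E^+$. The gradient is rational, so this set is semialgebraic.

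*Step 1: there is a $g$ of degree at most $2d+1$ for which all these sets are finite.* Let $\mathcal G$ be the space of polynomials of degree at most $2d+1$, and let $E$ have dimension $e\ge1$. Consider the semialgebraic set $\mathcal I$ of tuples $(g,y,p_0,\dots,p_d)$ in which the $p_j$ are distinct points of $\mathrm{Crit}(E,g,y)$.

For fixed $y,p_0,\dots,p_d$, membership prescribes the gradient of $g$ along $E$ at each $p_j$. These $e(d+1)$ linear conditions are independent. Indeed, for affine $a$ with $a(p_j)=0$, the polynomial $a(p)\prod_{l\ne j}|p-p_l|^2$ has zero gradient at every other $p_l$, and its gradient at $p_j$ can be chosen freely. Hence $\dim\mathcal I\le\dim\mathcal G+d$.

If $\mathrm{Crit}(E,g,y)$ is infinite for some $y$, it has positive dimension, so the fiber of $\mathcal I$ over $g$ has dimension at least $d+1$. Such $g$ lie in a set of dimension less than $\dim\mathcal G$. Fix a $g$ outside these sets for all faces.

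*Step 2: for every $y$, the critical points on all faces number at most $D$.* Clearing denominators gives equations of degree at most $\rho=d(n+3)$. By Step 1, each critical point is an isolated real solution in the affine hull of its face. By Milnor's theorem [15], equations of degree at most $\rho$ in $e\ge1$ real variables define a set with at most $\rho(2\rho-1)^{e-1}$ components. The total is therefore at most $3^{n+1}(2\rho)^{n+1}=D$.

*Step 3: minimization.* Let $\Phi:\Omega^k\to\mathbb R^d$ send a model to its vector $Z$. Call $Z$ *good* if it is positive and is a regular value of $\Phi$ on every open face of $\Omega^k$. By Sard's theorem, almost every positive vector is good.

Noiseless topics show that the image of $\Phi$ has interior points. Since $\Phi$ is polynomial, its differential has rank $d$ on a dense open set, and there $\Phi$ is an open map. So the good points of $\mathcal M_k(\sigma)$ are dense in it. The models with at most $D$ distinct topics form a compact set, so it suffices to treat a good $Z$.

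Minimize $\sum_ig(p_i)$ over the compact set $\Phi^{-1}(Z)$. Let $E_i$ be the face containing $p_i$ at a minimum. On $E_1\times\dots\times E_k$, the constraints $\sum_i\log Z_S(p_i)=\log Z(S)$ are regular. Lagrange's theorem gives a single vector $y$ with $p_i\in\mathrm{Crit}(E_i,g,y)$ for all $i$. Now apply Step 2. ☐

The second step may increase the topic probabilities. Its proof is in the Appendix.

**Proposition 4.** *There is an integer $N=2^{O(n^2)}$, depending only on $n$, such that $N$ copies of any topic are equivalent to a model with $N-1$ topics.*

*Proof of Theorem 2.* Let $k>D(N-1)$. By Proposition 3, any $k$-topic model is equivalent to a $k$-topic model in which some topic occurs at least $N$ times. Proposition 4 then saves a topic. Thus $K(n)\le D(N-1)$.

For the lower bound, take one noiseless topic with $s=1/2$ on each nonempty set of even size. Then $\lambda_T$ is positive for even $|T|$ and zero for odd $|T|$. Suppose that an equivalent model has a non-null topic with a noisy attribute $A$. Choose such a topic whose sure set $Y$ is as small as possible.

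By (3) and the remarks after it, no topic contributes negatively to $\lambda_T$ when $|T|\le|Y|+1$. The chosen topic contributes positively to $\lambda_{Y\cup\{A\}}$, and also to $\lambda_Y$ if $Y\ne\emptyset$. One of these sets has odd size, which is a contradiction. So all non-null topics are noiseless, and each accounts for only one of the $2^{n-1}-1$ positive coefficients. ☐

**Corollary 1.** *The set $\mathcal M(1)$ is compact and semialgebraic. For every dataset, the likelihood attains its maximum over all topic models of all sizes.*

Indeed, $\mathcal M(1)$ is a polynomial image of a cube. Quantifier elimination can therefore compute a complete list of tests for any given $n$.

The theorem also applies to a second family of models. Call $z(X)=b+w(X)$ a *score* if $b$ is real and the *weights* $w_A$ are finite and nonnegative. By (2), scores correspond bijectively to topics with $0<s<1$ and no sure attributes, and
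$$\log P(\boldsymbol x\subseteq X)=h(z(X))-h(z(U)).\tag{4}$$
A ferromagnetic restricted Boltzmann machine is a distribution proportional to $\exp\big(a(X)+\sum_jh(z_j(X))\big)$. Here $a$ is any additive function, and there is one score $z_j$ for each hidden unit.

**Corollary 2.** *Every such machine with $n$ visible units is a limit of such machines with $K(n)$ hidden units.*

*Proof.* Apply Theorem 2 to the topics of the scores $z_j$. Approximate the resulting topics by topics that have scores, and use (4). ☐

## 4 Counting Topics

When $\sigma<1$, the number of topics cannot be bounded, simply because $Z(U)\ge(1-\sigma)^k$. As Proposition 1 shows, this alone does not prevent a finite description. The obstacle above the threshold is that the data can reveal the number of topics exactly.

**Theorem 3.** *Let $0<\sigma<1$, and assume one of the following.*

*(a) $\sigma>\sigma_n$ and $r=n$.*

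*(b) $n\ge c/\sigma$ and $r=2$, where $c$ is a suitable absolute constant.*

*Then there is a topic with $s\le\sigma$ whose absence probabilities $Z_*$ have the following property. For real $t>0$, a model with all $s_i\le\sigma$ satisfies*
$$Z(S)=Z_*(S)^t\quad\text{whenever }1\le|S|\le r$$
*if and only if $t$ is an integer and its non-null topics are exactly $t$ copies of this topic.*

For example, when $1/2<\sigma<1$, three attributes can identify a model with any prescribed number of topics, among all models that obey the bound. In case (b), only the frequencies of attributes and pairs are used.

For the rest of the section, we restrict $F$ and the $u_T$ to sets of size at most $r$. Let $\mathcal C$ be the cone generated by the $u_T$; it is closed. A *topic vector* is the vector $F$ of one non-null topic with $s\le\sigma$. The linear function $|F|=\sum_AF(\{A\})$ is positive on topic vectors and on every $u_T$.

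**Lemma 1.** *Under (a) or (b), some topic vector lies outside $\mathcal C$.*

*Proof.* Case (a) is Proposition 1. For (b), put $I_{AB}=F(\{A\})+F(\{B\})-F(\{A,B\})$, allowing $A=B$. For $F=u_T$ this is $\mathbf 1[A\in T]\mathbf 1[B\in T]$. So $I$ is positive semidefinite whenever $F\in\mathcal C$.

Take a topic with $q_O=1$ for one attribute $O$ and $q_A=1/2$ for the others. For distinct $A,B\ne O$, up to terms $O(s^3)$,
$$I_{OO}=s+\frac{s^2}2,\qquad I_{OA}=I_{AA}=\frac s2+\frac{s^2}8,\qquad I_{AB}=\frac s4-\frac{s^2}{32}.$$
At the vector with entry $-1/2$ at $O$ and $1/(n-1)$ elsewhere, the quadratic form equals
$$-\frac{s^2}{32}+O(s^3)+\frac{s/4+O(s^2)}{n-1}.$$
This is negative if $n-1\ge16/s$ and $s\le s_0$, where $s_0$ is an absolute constant. Take $s=\min(\sigma,s_0)$. ☐

**Lemma 2.** *For topic vectors with $|F|\to0$, the vectors $F/|F|$ stay bounded, and their distance from $\mathcal C$ tends to zero.*

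*Proof.* The vector $\pi=1-Z=\sum_TP(\boldsymbol x=T)u_T$ lies in $\mathcal C$. Its entries are at most $\sum_AP(A)\le|F|$. Hence $F=-\log(1-\pi)=\pi+O(|F|^2)$. ☐

**Lemma 3.** *If $F$ and $tF$ are topic vectors and $t\ne1$, then $F\in\mathcal C$.*

*Proof.* By symmetry we may assume $t>1$. Suppose $F\notin\mathcal C$. By (3), its topic $(s,q)$ has at least three noisy attributes. For $0\le f<1$, define
$$g_f(u)=(1+e^u)^t-(1+fe^u)^t=\int_f^1te^u(1+ve^u)^{t-1}\,dv.$$
The integrand is strictly log-convex in $u$ for $v>0$. By Hölder's inequality, so is $g_f$.

Suppose first that $r=n$, and let $A,B,C$ be distinct noisy attributes. Every single topic satisfies
$$\big(1-Z(A)\big)\big(Z(BC)-Z(ABC)\big)=\big(Z(B)-Z(AB)\big)\big(Z(C)-Z(AC)\big),$$
since both sides equal $s^2q_A^2(1-q_B)(1-q_C)$ in terms of its own parameters. Apply this identity to $Z^t$. With $u=\log\frac s{1-s}$ and $f=1-q_A$, it becomes
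$$g_f(u)\,g_f(u-w_B-w_C)=g_f(u-w_B)\,g_f(u-w_C).$$
This contradicts strict log-convexity.

Suppose next that $r=2$. Put $y_A=1/Z(A)-1$ and $\beta=(1-s)/s$. A single topic satisfies
$$Z(AB)=Z(A)Z(B)(1+\beta y_Ay_B)\qquad(A\ne B).$$
Let $\varphi(y)=(1+y)^t-1=g_0(\log y)$. The same identity for $Z^t$, with its own constant $\beta'$, gives
$$\frac{\varphi(\beta y_Ay_B)}{\varphi(y_B)}=\beta'\varphi(y_A)$$
for distinct $A,B$ in the support. If $A$ is noisy, then $0<\beta y_A<1$. By strict log-convexity, the left side is then strictly decreasing in $y_B$. So all $B\ne A$ in the support have the same $q_B$.

As there are three noisy attributes, $q$ is constant on its support $T$. Thus $F$ has a value $a$ on the singletons of $T$ and a value $a'\in[a,2a]$ on its pairs. But then $F=(2a-a')u_T+(a'-a)\sum_{A\in T}u_{\{A\}}\in\mathcal C$, a contradiction. ☐

*Proof of Theorem 3.* Let $\mathcal B$ consist of the normalized topic vectors $F/|F|$ together with the polytope $\{u\in\mathcal C:|u|=1\}$. This set is compact. Indeed, any sequence of topics has a subsequence whose parameters converge. If the limit is non-null we use continuity, which holds because $\sigma<1$, and otherwise we use Lemma 2.

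The convex hull of $\mathcal B$ is the convex hull of its extreme points, and these belong to $\mathcal B$. By Lemma 1, one of them lies outside $\mathcal C$. It has the form $F_*/|F_*|$ for a topic vector $F_*$.

Suppose that $tF_*=F_1+\dots+F_k$ with topic vectors $F_i$. Normalizing expresses $F_*/|F_*|$ as a convex combination of the $F_i/|F_i|$. Hence every $F_i$ is a multiple of $F_*$. By Lemma 3, $F_i=F_*$, and so $t=k$.

Finally, $F_*$ determines its topic. For distinct $A,B$ in the support, we have $s=1/\mathrm{lift}(A,B)$ and $q_A=P(A)/s$. The converse is the product formula for $Z$. ☐

To pass to closures we need one more fact.

**Lemma 4.** *For $\sigma<1$, the set of finite sums of topic vectors, including the empty sum, is closed.*

*Proof.* Take a convergent sequence of sums. By Proposition 3, each consists of at most $D$ groups of identical topics. All entries are nonnegative, so the group totals are bounded. Pass to a subsequence in which the number of groups is fixed, their totals and parameters converge, and each multiplicity is either constant or tends to infinity.

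A group of the first kind converges to a finite sum of topic vectors. In a group of the second kind $|F|\to0$, so by Lemma 2 its total converges to a point of $\mathcal C$. Such a point is also a finite sum of topic vectors. ☐

*Proof of Theorem 1.* Proposition 1 and Corollary 1 cover $\sigma\le\sigma_n$ and $\sigma=1$, and the closure of a semialgebraic set is semialgebraic.

Let $\sigma_n<\sigma<1$, and consider the curve $t\mapsto Z_*^t$ for $t>0$. By Theorem 3 and Lemma 4, it meets $\mathcal M(\sigma)$, and also its closure, exactly at the positive integers. On this curve a polynomial becomes a finite sum $\sum_jc_je^{a_jt}$ with real coefficients and exponents, so its sign is eventually constant. A semialgebraic set therefore contains $Z_*^t$ either for all large $t$ or for no large $t$. ☐

The same argument with $r=2$ shows how much Proposition 2 changes when the frequencies are kept.

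**Corollary 3.** *If $0<\sigma<1$ and $n\ge c/\sigma$, the set of tables $(P(A),P(A,B))_{A,B}$ of models with all $s_i\le\sigma$ is not semialgebraic, and neither is its closure. For $\sigma=1$ this set is semialgebraic for every $n$.*

## 5 Concluding Remarks

We determined when the topic model, with the number of topics left free, has a finite polynomial description. The settings used to generate data in [1], with $n=100$ and $\sigma=0.5$ or $0.8$, lie in the range where it has none. Our results concern exact distributions, and they do not by themselves provide efficient statistical tests.

The main quantitative problem is the gap in Theorem 2: is $K(n)=2^{O(n)}$? It would also be useful to know the tests for $\mathcal M(1)$ explicitly for small $n$, and to know the least number of attributes for which the conclusion of Corollary 3 holds.

## References

1. Seppänen, J.K., Bingham, E., Mannila, H.: A simple algorithm for topic identification in 0–1 data. In: PKDD (2003)
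2. Bingham, E., Mannila, H., Seppänen, J.K.: Topics in 0–1 data. In: KDD (2002) 450–455
3. Halpern, Y., Sontag, D.: Unsupervised learning of noisy-or Bayesian networks. In: UAI (2013)
4. Jernite, Y., Halpern, Y., Sontag, D.: Discovering hidden variables in noisy-or networks using quartet tests. In: NIPS (2013) 2355–2363
5. Arora, S., Ge, R., Ma, T., Risteski, A.: Provable learning of noisy-or networks. In: STOC (2017)
6. Lin, M., Xu, G.: Characterizing identifiability in Boolean factor models. arXiv:2610.02682 (2026)
7. Buhai, R.D., Halpern, Y., Kim, Y., Risteski, A., Sontag, D.: Empirical study of the benefits of overparameterization in learning latent variable models. arXiv:1907.00030 (2019)
8. Geiger, D., Meek, C.: Graphical models and exponential families. In: UAI (1998)
9. Rosset, D., Gisin, N., Wolfe, E.: Universal bound on the cardinality of local hidden variables in networks. Quantum Information and Computation **18** (2018)
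10. Montúfar, G., Ay, N.: Refinements of universal approximation results for deep belief networks and restricted Boltzmann machines. Neural Computation **23** (2011)
11. Forsström, M.P., Gantert, N., Steif, J.E.: Poisson representable processes. arXiv:2401.13412 (2024)
12. Bochnak, J., Coste, M., Roy, M.F.: Real Algebraic Geometry. Springer (1998)
13. Park, C.G., Park, T., Shin, D.W.: A simple method for generating correlated binary variates. The American Statistician **50** (1996)
14. Timofte, V.: On the positivity of symmetric polynomial functions. Part I: General results. J. Math. Anal. Appl. **284** (2003)
15. Milnor, J.: On the Betti numbers of real varieties. Proc. Amer. Math. Soc. **15** (1964)
16. Seymour, P.D., Zaslavsky, T.: Averaging sets: a generalization of mean values and spherical designs. Advances in Mathematics **52** (1984)
17. Kane, D.M.: Small designs for path-connected spaces and path-connected homogeneous spaces. Trans. Amer. Math. Soc. **367** (2015)

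## Appendix

Here we prove Proposition 4. Since $\mathcal M_{N-1}(1)$ is closed, it suffices to treat topics with all parameters in $(0,1)$. Fix the score $z=b+w(\cdot)$ of such a topic. By (4), it is enough to write $Nh(z)$, as a function on the subsets of $U$, as a sum of fewer than $N$ functions $h(z')$ with scores $z'$.

An integral identity does this with fractional multiplicities. We discretize the identity by sampling and remove the error with Brouwer's fixed point theorem. Replacing integrals exactly by equal-weight sums is the theme of [16, 17]. The difficulty here is to make the bound independent of $z$. All constants below are independent of $z$.

### Coordinates

Let $V=\{A:w_A\ge1\}$, $W=U\setminus V$ and $\delta_A=\min(w_A,1)$. For a function $f$ on the subsets of $U$, and for $R\subseteq V$ and $T\subseteq W$, put
$$f_{R,T}=\frac{e^{|z(R)|}}{w^T}\sum_{T'\subseteq T}(-1)^{|T\setminus T'|}f(R\cup T'),\qquad\|f\|=\max_{R,T}|f_{R,T}|.$$
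These $2^n$ numbers are linear coordinates for $f$. Let $\eta_R=1$ if $z(R)>0$, and $\eta_R=-1$ otherwise.

**Lemma 5.** *Let $z_j$ be scores whose weight at each $A$ lies in $[0,2w_A]$. Suppose that $|z_j-t_jz|\le t_ja$ everywhere, with $t_j\in\{1,2\}$. If $\sum_jc_jz_j=0$, then*
$$\Big\|\sum_jc_jh(z_j)\Big\|\le C_0e^a\sum_j|c_j|,\qquad C_0=2(4e)^nn!.$$

*Proof.* The polynomial $\kappa_m$ has no constant term. By its recursion, the absolute values of its coefficients sum to at most $2^mm!$. Since $p\le-\log(1-p)=h$, we get $|h^{(m)}|\le2^mm!\,h$ for all $m\ge0$. Also $h(tu)\le t\,h(u)\le2e^u$ for $t\in\{1,2\}$.

Fix $R$ and $T$. Because $h(y)=y+h(-y)$ and $\sum_jc_jz_j=0$, we may replace every $h(z_j)$ by $h(-\eta_Rz_j)$. Each argument $-\eta_Rz_j(R\cup T')$ is at most $t_j(-|z(R)|+n+a)$. So the alternating sum for one $j$ has absolute value at most
$$2^nw^T\cdot2^nn!\cdot2e^{-|z(R)|+n+a}.$$
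Multiplying by $e^{|z(R)|}/w^T$ proves the claim. ☐

### Perturbations

Put $\Gamma=3n+4$. Let $\mathcal L$ be the indexed family of the $L=6\cdot4^n$ functions
$$\ell(X)=\theta+\sum_A\delta_A\,e_A(\mathbf 1[A\in X]),$$
where $\theta\in\{\pm(\Gamma-1),\pm\Gamma,\pm(\Gamma+1)\}$ and each $e_A$ is a map from $\{0,1\}$ to $\{-\frac12,\frac12\}$. We have $3\le|\ell|\le4n+5$. For $0\le\alpha\le1$, the function $z+\alpha\ell$ is a score with weights in $[0,2w_A]$. Put
$$E_\ell=h(z+\ell)-h(z).$$

**Lemma 6.** *There are linear functionals $c_\ell$ such that every $f$ satisfies $f=\sum_\ell c_\ell(f)E_\ell$ and $|c_\ell(f)|\le C_1\|f\|$, where $C_1=2^{O(n^2)}$.*

*Proof.* Fix $R,T$ and write $\eta=\eta_R$. Form a combination $\phi^{R,T}$ of the functions $h(z+\ell)$ by summing over the following choices and multiplying their coefficients. We write $e_A$ as the pair $(e_A(0),e_A(1))$.

- Take $\theta=\eta\Gamma+1,\ \eta\Gamma,\ \eta\Gamma-1$ with coefficients $1,-2,1$.
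- For $A\in R\cup T$, take $(-\frac12,\frac12)$ with coefficient $1$ and $(-\frac12,-\frac12)$ with coefficient $-1$.
- For $A\in V\setminus R$, take $(\frac12,-\frac12)$ with coefficient $1$ and $(-\frac12,-\frac12)$ with coefficient $-1$.
- For $A\in W\setminus T$, take $(-\frac12,-\frac12)$ with coefficient $1$.

The coefficients sum to zero. Thus $\phi^{R,T}$ is a combination of the $E_\ell$ with coefficients of absolute value at most 2. Its terms cancel at $X$ unless $X\cap V=R$ and $T\subseteq X$, and in that case
$$\phi^{R,T}(X)=\Big(\Delta_1^{|V|+2}\prod_{A\in T}\Delta_{w_A}\,h\Big)\big(z(X)+\eta\Gamma-1-\delta(U)/2\big).$$
So its only nonzero coordinates are at pairs $(R,T')$ with $T'\supseteq T$. Such a coordinate is $e^{|z(R)|}$ times an average of $h^{(m)}(y)$, where $m=|V|+2+|T'|$ lies in $[2,n+2]$ and $|y-z(R)-\eta\Gamma|\le2n+1$. In particular,
$$|z(R)|+n+3\le\eta y\le|z(R)|+5n+5.$$

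For $y\le-n-3$, formula (1) and the inequality $j\le2^{j-1}$ give
$$|e^{-y}h^{(m)}(y)-1|\le\sum_{j\ge1}(2^{n+1}e^{-n-3})^j\le\tfrac12.$$
Moreover, $h^{(m)}(-y)=(-1)^mh^{(m)}(y)$ for $m\ge2$. Hence $h^{(m)}$ has constant sign on the range of the average, and the coordinate has absolute value between $\frac12e^{-5n-5}$ and 1.

The matrix whose columns are the coordinates of the $\phi^{R,T}$ therefore has the form $\Lambda(I+P)$, where $\Lambda$ is diagonal and $P$ is strictly triangular with respect to inclusion. Thus $P^{n+1}=0$. Both $\Lambda^{-1}$ and $P$ have operator norm at most $2^{O(n)}$, so the inverse $\sum_{j=0}^n(-P)^j\Lambda^{-1}$ has norm at most $2^{O(n^2)}$. Expand $f$ in the $\phi^{R,T}$, and expand these in the $E_\ell$. ☐

### An integral identity

For real $\tau$, put
$$H_\tau=h(2z+2\tau)+h(2z-2\tau)-4h(z).$$
This is the effect of exchanging four copies of our topic for two other topics. By Lemma 5, $\|H_\tau\|\le6C_0e^{|\tau|}$.

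**Lemma 7.** *There are a number $1\le\mu\le2^{O(n)}$ and a random variable $\tau$ with $\mathbb E\,e^{2|\tau|}\le2^{O(n)}$ such that*
$$\mu\,\mathbb EH_\tau=-\sum_\ell E_\ell.$$

*Proof.* Start from the classical integral
$$\int_0^\infty\frac{\log(1+x^2v^2)}{1+v^2}\,dv=\pi\log(1+x),\qquad x>0.$$
Substituting $x=e^{y+\gamma}$ and $v=e^{\tau-\gamma}$ gives
$$h(y+\gamma)=\frac1{2\pi}\int_{-\infty}^\infty\frac{h(2y+2\tau)}{\cosh(\tau-\gamma)}\,d\tau.\tag{5}$$
Define
$$m_\gamma(\tau)=\frac1{2\pi}\Big(\frac{2\cosh\gamma}{\cosh\tau}-\frac1{\cosh(\tau-\gamma)}-\frac1{\cosh(\tau+\gamma)}\Big)=\frac{\cosh\gamma\,\sinh^2\gamma}{\pi\cosh\tau\,(\cosh^2\tau+\sinh^2\gamma)}.$$
The first expression shows that $\int m_\gamma=\cosh\gamma-1$. The second shows that $m_\gamma$ is even, nonnegative and at most $e^{3|\gamma|}/\cosh^3\tau$. By (5),
$$\int h(2z+2\tau)\,m_\gamma(\tau)\,d\tau=2\cosh\gamma\;h(z)-h(z+\gamma)-h(z-\gamma).$$
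Equivalently,
$$h(z+\gamma)+h(z-\gamma)-2h(z)=-\frac12\int H_\tau\,m_\gamma(\tau)\,d\tau.$$

For every $X$, the list $(\ell(X))_{\ell\in\mathcal L}$ is a rearrangement of $(\ell(\emptyset))_{\ell\in\mathcal L}$: exchange $e_A(0)$ and $e_A(1)$ for $A\in X$. The list is also symmetric under negation. Hence
$$\sum_\ell E_\ell=-\int H_\tau\,m(\tau)\,d\tau,\qquad m=\frac14\sum_\ell m_{\ell(\emptyset)}.$$
Let $\mu=\int m$, and give $\tau$ the density $m/\mu$. The required bounds follow from $3\le|\ell(\emptyset)|\le4n+5$. ☐

### Proof of Proposition 4

Draw $J$ independent copies $\tau_1,\dots,\tau_J$ of $\tau$, and write
$$\sum_{j=1}^JH_{\tau_j}=-\frac J\mu\sum_\ell E_\ell+\xi.\tag{6}$$
By Lemma 7, $\xi$ has mean zero. Adding the variances of its coordinates gives
$$\mathbb E\|\xi\|^2\le2^nJ(6C_0)^2\,\mathbb E\,e^{2|\tau|}.$$
So we can fix a sample with $\|\xi\|\le C_2\sqrt J$, where $C_2=n^{O(n)}$.

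For real $a\ge0$ with fractional part $\alpha$, define the rounding error
$$r_\ell(a)=h(z+\alpha\ell)-\alpha h(z+\ell)-(1-\alpha)h(z).$$
It is continuous in $a$, because the expression vanishes at both $\alpha=0$ and $\alpha=1$. Lemma 5 gives $\|r_\ell(a)\|\le2C_0e^{4n+5}$. Furthermore,
$$aE_\ell+r_\ell(a)=\lfloor a\rfloor\,h(z+\ell)+h(z+\alpha\ell)-(\lfloor a\rfloor+1)\,h(z).\tag{7}$$

Choose $J=2^{O(n^2)}$, depending only on $n$, so large that
$$C_1\big(C_2\sqrt J+2LC_0e^{4n+5}\big)\le J/\mu.$$
By Lemma 6, the continuous map
$$(a_\ell)_\ell\longmapsto\Big(\frac J\mu-c_\ell\Big(\xi+\sum_{\ell'}r_{\ell'}(a_{\ell'})\Big)\Big)_\ell$$
sends the cube $[0,2J/\mu]^{\mathcal L}$ into itself. By Brouwer's theorem it has a fixed point. At that point,
$$\sum_\ell\big(a_\ell E_\ell+r_\ell(a_\ell)\big)=\frac J\mu\sum_\ell E_\ell-\xi.$$

Add this to (6) and use (7). Write $\alpha_\ell$ for the fractional part of $a_\ell$, and put $M=\sum_\ell(\lfloor a_\ell\rfloor+1)\le L(2J+1)$. We obtain
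$$(4J+M)\,h(z)=\sum_{j=1}^J\big(h(2z+2\tau_j)+h(2z-2\tau_j)\big)+\sum_\ell\big(\lfloor a_\ell\rfloor\,h(z+\ell)+h(z+\alpha_\ell\ell)\big).$$
Every argument on the right is a score. By (4), $4J+M$ copies of our topic are equivalent to $2J+M$ topics. Take $N=4J+L(2J+1)$. Leaving the remaining copies unchanged, we replace $N$ copies by $N-2J$ topics, and null topics bring the count to $N-1$. ☐
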